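\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath,enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf 1}
\newcommand{\vs}{\varsigma}

\title{Critical Elasticity and Propagation of Chaos in Regulated Recycling-Rate Competition with Common Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ firms that choose prices and bounded recycling investments. Each recycling rate is the doubly reflected diffusion of Xie and Gao, a fraction $\rho\in[0,1)$ of the noise variance is common to all firms, and consumers divide a fixed budget among the products with constant elasticity $a>1$. We determine the large-industry limit for all $a$ and $\rho$. Let $a_c=1+2\theta(\rho)$, where $\theta$ is the Mallein--Mi{\l}o\'s exponent for Brownian motion above a quenched Brownian wall. The continuum model of monopolistic competition has an equilibrium if and only if $a<a_c$. For $a>a_c$, expected market concentration stays bounded away from zero under all investment strategies, and the expected profit share converges to a constant larger than $1/a$. Nevertheless, for every $a>1$, all closed-loop approximate Nash equilibria converge, on average over firms, to a single decentralized policy. For $a\ge a_c$ this policy is the unique equilibrium of a new mean field game, in which a firm is paid only for its relative conditional likelihood of being at full recycling. The proofs rest on a boundary Harnack estimate for controlled firms and a renewal theorem across the scales of the common noise.
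\end{abstract}

\tableofcontents

\section{Introduction}

A firm that recycles more buys less virgin material and can undercut its rivals. The return on process innovation therefore depends on pricing, and on what the rest of the industry does. Xie and Gao \cite{XG}, building on the deterministic model of \cite{SCD}, formulated the joint pricing and investment problem of one firm whose recycling rate is a diffusion reflected at $0$ and $1$. They attribute the noise to environmental policy, collection conditions and reprocessing costs, and they name propagation of chaos in a circular economy as an aim. Shocks of this kind reach many firms at once, and propagation of chaos is a statement about many firms. This leads to the question of how a large industry of such firms behaves.

In this article, we answer the question for Bertrand competition with constant-elasticity demand, fixed total spending and a bounded investment rate. The difficulty comes from the upper barrier. Unit cost vanishes at full recycling, so the few firms closest to that barrier may hold most of the market. Whether they do depends on the conditional distribution of firms near the barrier, and the common shock distorts this distribution at every scale.

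Our strategy is to look backward in time from the barrier. A firm is close to full recycling essentially when its reversed private noise stays above a wall drawn by the reversed common noise. We show that investment changes the probability of this event only by an asymptotically constant factor. That factor replaces the profit function when the usual mean field model ceases to exist.

\subsection{Contributions}

Let $a>1$ be the price elasticity and $\rho\in[0,1)$ the common fraction of the noise variance. The threshold $a_c=1+2\theta(\rho)$ is defined in \eqref{eq:theta}. It equals $2$ at $\rho=0$ and increases to infinity as $\rho\uparrow1$. Under the assumptions of Section~\ref{sec:model}, we prove the following.

(i) The continuum model of monopolistic competition has an equilibrium if and only if $a<a_c$, and the equilibrium is then unique (Theorem~\ref{thm:exist}).

(ii) At each positive time, the expected ratio of industry operating profit to revenue converges to a constant $\kappa(a,\rho)$, whatever investment strategies are used. If $a\le a_c$, then $\kappa=1/a$ and concentration vanishes. If $a>a_c$, then $\kappa>1/a$ and concentration persists (Theorem~\ref{thm:market}).

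(iii) For $a\ge a_c$ we identify the game that replaces monopolistic competition, and show that it has a unique equilibrium. Its reward is a limit of ratios of conditional probabilities of shrinking neighborhoods of the barrier (Proposition~\ref{prop:index} and Theorem~\ref{thm:exist}).

(iv) For every $a>1$, all closed-loop $\varepsilon_N$-equilibria with $\varepsilon_N\to0$ converge, on average over firms, to the equilibrium of the limiting game (Theorem~\ref{thm:chaos}). Thus conditional propagation of chaos holds even when a few firms keep their pricing power in the limit.

\subsection{Related literature}

Weintraub, Benkard and Van Roy \cite{WBV08,WBV11} and Adlakha, Johari and Weintraub \cite{AJW} justify mean field approximations of dynamic oligopoly under light-tail conditions, which make the market fragmented. For concentrated industries, \cite{BJW} proposes tracking the dominant firms. Persistent concentration caused by heavy tails is the theme of Gabaix \cite{Gabaix}, and Eaton, Kortum and Sotelo \cite{EKS} study static Bertrand markets with Poisson productivities. There the power law is an assumption. Here the tail comes from controlled dynamics and is itself random. The demand system is that of \cite{DS}, and the static pricing formulas are standard \cite{AB,NS}.

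For mean field games \cite{LL}, convergence of closed-loop equilibria has been proved through the master equation \cite{CDLL}, including slowly localizing couplings \cite{Card} and reflecting boundaries \cite{Ricciardi}. It has also been proved by compactness for continuous couplings \cite{Lacker,LLF}. See \cite{BWY} for further limit theory with reflection. These results do not cover our profit function, which can be of order $N$ and, for $a>a_c$, depends on the positions of individual rivals. We use the weak formulation of \cite{CL}, the monotonicity argument of \cite{LL}, and Lacker's device \cite{Lacker} of averaging the Girsanov densities of unilateral deviations.

The exponent $\theta$ is due to Mallein and Mi{\l}o\'s \cite{MM}, from whom we also take the use of correlation inequalities and log-concavity. Related boundary effects of a Brownian wall appear in \cite{BN,Ledger}, and quenched harmonic functions for random walks appear in \cite{HL}. Our time reversal is a pathwise form of Siegmund duality \cite{Siegmund}. Lemma~\ref{lem:renewal} is a renewal theorem in the spirit of Kesten \cite{Kesten}, proved by an essential-value argument of the kind used for cocycles \cite{Schmidt}. We take the model, but no result, from \cite{XG}.

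\subsection{Organization}

Section~\ref{sec:motivation} recalls the single-firm problem and its continuum version. Section~\ref{sec:model} defines the finite and limiting games, and Section~\ref{sec:opt} proves existence, uniqueness and convergence of equilibria. Sections~\ref{sec:examples} and~\ref{sec:conclusion} contain examples and conclusions. The estimates near the barrier are in the appendices.

\subsection{Notation}

We write $x\wedge y$ and $x\vee y$ for the minimum and maximum, and $x^+=x\vee0$. For functions on $(0,\infty)$, $F\sim G$ means that $F(x)/G(x)\to1$ as $x\downarrow0$. A continuous nondecreasing function is identified with its Stieltjes measure. The symbol $\preceq$ denotes stochastic domination for the pointwise order on paths. Conditioning on $B$ means conditioning on the whole path of $B$.

\section{Motivation}\label{sec:motivation}

In \cite{XG} the recycling rate solves
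\[
dr_t=R(u_t,r_t)\,dt+\sigma\,dW_t+dL_t-dU_t,\qquad R(u,r)=\gamma u^{1/\gamma}(1-r)-\delta r,
\]
where $L$ and $U$ reflect $r$ at $0$ and $1$. The firm chooses an investment $u$ and a price $p$ to maximize
\begin{equation}\label{eq:single}
E\int_0^\infty e^{-\alpha t}\Big\{\big([p_t-c_v(1-r_t)]\,a_0p_t^{-a}r_t^{a_2}-u_t\big)dt-C_L\,dL_t\Big\}.
\end{equation}
Our $a$ is their $a_1$, and we consider only positive prices that cover unit cost. The best price is $p=\frac a{a-1}c_v(1-r)$, and operating profit is then a multiple of the increasing function
\[
g(r)=r^{a_2}(1-r)^{1-a}.
\]

To place this firm in a continuum industry with common noise $B$, one replaces $a_0$ by $a_0/I_t$, where $I_t=E[r_t^{a_2}p_t^{1-a}\mid B]$. An \emph{equilibrium of monopolistic competition} is a pair $(u,p)$ such that $0<I_t<\infty$ almost everywhere and $(u,p)$ maximizes the modified objective with $I$ held fixed. Admissible investments are the policies defined in the next section.

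Expected revenue in such an equilibrium is $a_0$ per unit time, so the payoff is finite and the price must be the one above almost everywhere. Hence $I_t$ is a constant multiple of $E[g(r_t)\mid B]$, and operating profit is
\begin{equation}\label{eq:MC}
\frac{a_0}{a}\,\frac{g(r_t)}{E[g(r_t)\mid B]}.
\end{equation}
For $a\ge2$ the function $g$ is not Lebesgue integrable at $1$, so one might expect the model to fail there. But \eqref{eq:MC} requires only a finite \emph{conditional} mean. We shall find exactly when that mean is finite, and what a large industry does when it is not.

\section{Stochastic model}\label{sec:model}

\subsection{Basic assumptions}

Fix $a,\gamma>1$, positive constants $a_0,a_2,c_v,\delta,\alpha,\sigma,u_{\max}$, and $C_L\ge0$, $r_0\in[0,1]$, $\rho\in[0,1)$. Put $\vs^2=(1-\rho)\sigma^2$ and $K=\gamma u_{\max}^{1/\gamma}+\delta$.

Under a reference measure $\mathbb P$ on the canonical space, let $B,Z^1,\dots,Z^N$ be independent Brownian motions with natural filtration $(\mathcal F_t)$. The variance parameter is $\rho\sigma^2$ for $B$ and $\vs^2$ for each $Z^i$. Let $r^i=r_0+B+Z^i+L^i-U^i$ be reflected in $[0,1]$.

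A \emph{profile} $\mathbf u=(u^1,\dots,u^N)$ is a progressively measurable process with values in $[0,u_{\max}]^N$. Thus each firm may react to the common shock and to the histories of all firms. The law $P^{\mathbf u}$ has density
\begin{equation}\label{eq:girsanov}
\prod_{i=1}^N\exp\Big(\frac1{\vs^2}\int_0^tR(u^i_s,r^i_s)\,dZ^i_s-\frac1{2\vs^2}\int_0^tR(u^i_s,r^i_s)^2ds\Big)
\end{equation}
on $\mathcal F_t$. Under $P^{\mathbf u}$, the processes $B$ and $\widetilde Z^i=Z^i-\int_0^\cdot R(u^i_s,r^i_s)ds$ are independent Brownian motions, and
\[
dr^i_t=R(u^i_t,r^i_t)\,dt+dB_t+d\widetilde Z^i_t+dL^i_t-dU^i_t,\qquad |R|\le K.
\]
A \emph{policy} is a profile for $N=1$. It uses only the firm's own history and the common shock.

\subsection{Joint pricing and investment game}

Let $N\ge2$. Consumers spend $a_0N$ per unit time, and firm $i$ receives the share
\[
s_i=\frac{(r^i)^{a_2}p_i^{1-a}}{\sum_j(r^j)^{a_2}p_j^{1-a}}.
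\]
Prices do not move the states, so at each date they form a static Bertrand equilibrium. For $t>0$ all rates lie in $(0,1)$ almost surely. With $c_i=c_v(1-r^i)$, the derivative of profit in $p_i>c_i$ has the sign of $c_i/(p_i-c_i)-(a-1)(1-s_i)$, which is decreasing in $p_i$. The first-order conditions therefore characterize the equilibrium.

Let $\mathsf s:[0,\infty)\to[0,1)$ be the inverse of
\[
s\longmapsto s\Big(1+\frac1{(a-1)(1-s)}\Big)^{a-1},
\]
and call $g_i=g(r^i)$ the \emph{weight} of firm $i$. The unique equilibrium is given by
\begin{equation}\label{eq:bertrand}
s_i=\mathsf s(g_i/\Xi),\qquad \sum_j\mathsf s(g_j/\Xi)=1,\qquad \pi_i=\frac{s_i}{a-(a-1)s_i}.
\end{equation}
The middle equation determines $\Xi>0$, and firm $i$ earns $a_0N\pi_i$. The industry profit share $\Pi=\sum_i\pi_i$ and the Herfindahl index $\mathcal H=\sum_is_i^2$ satisfy
\begin{equation}\label{eq:HHI}
\frac{a-1}{a^2}\,\mathcal H\le\Pi-\frac1a\le\mathcal H,\qquad \max_is_i^2\le\mathcal H\le\max_is_i,\qquad \Pi\le1 .
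\end{equation}

The payoff of firm $i$ is
\[
J_i(\mathbf u)=a_0\int_0^\infty e^{-\alpha t}E^{\mathbf u}[N\pi_i(t)]\,dt-C_i(\mathbf u),\qquad
C_i(\mathbf u)=E^{\mathbf u}\int_0^\infty e^{-\alpha t}(u^i_t\,dt+C_L\,dL^i_t).
\]
It\^o's formula for $(1-r^i)^2$ gives $E^{\mathbf u}L^i_t\le C(1+t)$, so costs are uniformly bounded. A profile is an \emph{$\varepsilon$-equilibrium} if no firm can gain more than $\varepsilon$ by changing its own component. The next lemma is proved in Appendix~\ref{app:nash}.

\begin{lemma}\label{lem:nash}
For all $N\ge2$ and $\varepsilon>0$ there is an $\varepsilon$-equilibrium.
\end{lemma}

\subsection{The limiting game}

Let $z$ be a Brownian motion with variance parameter $\vs^2$. For a continuous path $b$ with $b_0=0$, put
\[
S_T(x)=S_T(x;b)=P(x+b_s+z_s\ge0\text{ for all }s\le T),
\]
where the probability is over $z$ only. Let $b$ have the law of $B$. Mallein and Mi{\l}o\'s \cite[Theorem 1.1]{MM} proved that there is a constant $\theta$ such that
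\begin{equation}\label{eq:theta}
\lim_{T\to\infty}\frac{-\log S_T(1;b)}{\log T}=\theta\quad\text{a.s. and in }L^1.
\end{equation}
They also proved that $\theta$ is a convex, strictly increasing and unbounded function of $\sqrt{\rho/(1-\rho)}$, with $\theta=1/2$ at $\rho=0$. We set
\[
a_c=1+2\theta .
\]
For $t>0$, let $b^t_s=B_t-B_{t-s}$, $0\le s\le t$. The next result is proved in Appendix~\ref{app:index}.

\begin{proposition}\label{prop:index}
Fix $t>0$, a profile $\mathbf u$ and a firm $i$.
\begin{enumerate}[(i)]
\item $E^{\mathbf u}[g(r^i_t)\mid B]$ is a.s. finite if $a<a_c$, and a.s. infinite if $a\ge a_c$.
\item The index
\[
\ell^i_t=\begin{cases}E^{\mathbf u}[g(r^i_t)\mid B],&a<a_c,\\[4pt]
\displaystyle\lim_{x\downarrow0}\frac{P^{\mathbf u}(r^i_t\ge1-x\mid B)}{S_t(x;b^t)},&a\ge a_c,\end{cases}
\]
exists and lies in $(0,\infty)$ a.s. For a policy $u$ we denote it by $\ell^u_t$.
\item If the densities \eqref{eq:girsanov} of policies $u_n$ converge in $L^1(\mathbb P)$ to that of $u$, then $\ell^{u_n}_t\to\ell^u_t$ in probability.
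\end{enumerate}
\end{proposition}

The following theorem describes the market structure. It is proved in Appendix~\ref{app:deviation}.

\begin{theorem}\label{thm:market}
There is a constant $\kappa=\kappa(a,\rho)$ such that, for every $t>0$ and every sequence of $N$-firm profiles $\mathbf u^N$,
\[
\lim_{N\to\infty}E^{\mathbf u^N}[\Pi(t)]=\kappa .
\]
If $a\le a_c$, then $\kappa=1/a$ and $E^{\mathbf u^N}\mathcal H(t)\to0$. If $a>a_c$, then $\kappa$ is given by \eqref{eq:kappa} and
\[
\liminf_{N\to\infty}E^{\mathbf u^N}\mathcal H(t)\ge\kappa-1/a>0 .
\]
\end{theorem}

In the \emph{limiting game}, a firm that uses the policy $u$ against a population that uses $u'$ receives
\begin{equation}\label{eq:limit}
J(u;u')=a_0\kappa\int_0^\infty e^{-\alpha t}\,E\Big[\frac{\ell^u_t}{\ell^{u'}_t}\Big]dt-C(u),
\end{equation}
where $C(u)=C_1(u)$. A policy $u^*$ is an equilibrium if it maximizes $J(\cdot\,;u^*)$. For $a<a_c$ this is the game with profit \eqref{eq:MC}. For $a\ge a_c$ the function $g$ has disappeared, and
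\[
\frac{\ell^u_t}{\ell^{u'}_t}=\lim_{x\downarrow0}\frac{P^u(r_t\ge1-x\mid B)}{P^{u'}(r_t\ge1-x\mid B)} .
\]

\section{Optimality}\label{sec:opt}

We first bound from below the loss from departing from a limiting equilibrium. We then construct that equilibrium, and finally show that the average loss vanishes along approximate equilibria of the finite games.

Given a policy $u^*$, write $u^{*i}=u^*(B,Z^i)$. For a profile $\mathbf u$ with law $P$, let $P^i$ be the law after firm $i$ alone switches to $u^{*i}$, and let $\zeta^i_t=dP^i/dP$ on $\mathcal F_t$. Since the drifts are bounded,
\begin{equation}\label{eq:zeta}
E^P\big[(\zeta^i_t)^2+1/\zeta^i_t\big]\le 2e^{Ct},
\end{equation}
with $C$ independent of $N$ and $\mathbf u$.

We shall use the following fact. If the firms in a set $\mathcal I$ use $u^*$, then, whatever the others do, they are conditionally independent given $B$, each with the law of a single firm under $u^*$. Indeed, the remaining factors in \eqref{eq:girsanov} have a product with $\mathbb P$-conditional mean one given $B$ and $(Z^i)_{i\in\mathcal I}$.

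\begin{lemma}[Verification lemma]\label{lem:verif}
Let $u^*$ be an equilibrium of the limiting game, with value $J^*=a_0\kappa/\alpha-C(u^*)$. For a profile $\mathbf u$ with $N\ge1$ firms and law $P$, put
\[
\widehat J_i(\mathbf u)=a_0\kappa\int_0^\infty e^{-\alpha t}E\big[\ell^i_t/\ell^{u^*}_t\big]dt-C_i(\mathbf u).
\]
Then
\[
J^*-\widehat J_i(\mathbf u)\ge E^P\int_0^\infty e^{-\alpha t}(1\wedge\zeta^i_t)\,\omega(u^i_t,u^{*i}_t)\,dt,
\]
where $\omega(u,u')=u+u'-2\big(\tfrac12u^{1/\gamma}+\tfrac12(u')^{1/\gamma}\big)^\gamma$ is positive for $u\ne u'$.
\end{lemma}

\begin{proof}
Write $v=(u^i)^{1/\gamma}$ and $v_*=(u^{*i})^{1/\gamma}$. The drift is affine in $v$. Projecting $v$ under $P$ onto the filtration of $(B,Z^i)$ therefore gives a policy under which $(B,Z^i)$ has the same law. By Jensen's inequality its cost is no larger. Hence $\widehat J_i\le J^*$ for every profile.

The measure $\frac12(P+P^i)$ has density $\frac12(1+\zeta^i)$ with respect to $P$. It is thus the law of the profile in which firm $i$ uses $\bar v=(v+\zeta^iv_*)/(1+\zeta^i)$ and the other components are unchanged. The index and the expected penalty are affine in the law, because the law of $B$ is fixed. Consequently
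\[
J^*\ge\tfrac12\widehat J_i(\mathbf u)+\tfrac12J^*+\tfrac12E^P\int_0^\infty e^{-\alpha t}\big[v^\gamma+\zeta^iv_*^\gamma-(1+\zeta^i)\bar v^\gamma\big]dt .
\]
To bound the bracket, first merge a mass $1\wedge\zeta^i$ at $v$ with the same mass at $v_*$, and then apply Jensen's inequality. This shows that it is at least $(1\wedge\zeta^i)\,\omega(u^i,u^{*i})$.
\end{proof}

\begin{theorem}\label{thm:exist}
For every $a>1$ and $\rho\in[0,1)$, the limiting game has an equilibrium $u^*$, unique up to null sets. An equilibrium of monopolistic competition exists if and only if $a<a_c$. In that case it consists of $u^*$ and the price $\frac a{a-1}c_v(1-r)$.
\end{theorem}

\begin{proof}
Represent a policy with density process $\mathcal E$ by $w=\mathcal Eu^{1/\gamma}$. Then
\[
d\mathcal E_t=\vs^{-2}\big(\gamma(1-r_t)w_t-\delta r_t\mathcal E_t\big)dZ_t,\qquad\mathcal E_0=1,
\]
so $\mathcal E$ depends affinely on $w$. Policies correspond exactly to the set $\mathcal K=\{w:0\le w\le u_{\max}^{1/\gamma}\mathcal E\}$. Use the Hilbert norm $(\mathbb E\int_0^\infty e^{-ct}w_t^2dt)^{1/2}$ with $c>K^2/\vs^2$. Each map $w\mapsto\mathcal E_t\in L^2(\mathbb P)$ is continuous. The set $\mathcal K$ is convex, closed and bounded, hence weakly compact.

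The index is affine in $w$. The cost
\[
C(w)=\mathbb E\int_0^\infty e^{-\alpha t}\big(w_t^\gamma\mathcal E_t^{1-\gamma}+\alpha C_L\mathcal E_tL_t\big)dt
\]
is convex and lower semicontinuous. For $w\in\mathcal K$ define
\[
\mathcal K_w=\Big\{w'\in\mathcal K:\ a_0\kappa\int_0^\infty e^{-\alpha t}E\Big[\frac{\ell^w_t}{\ell^{w'}_t}-1\Big]dt+C(w')-C(w)\le0\Big\}.
\]
This set is convex. It is closed by Proposition~\ref{prop:index}(iii) and Fatou's lemma, and so it is weakly compact.

Let $w'$ be a convex combination of $w_1,\dots,w_n$. The same combination of the expressions defining $\mathcal K_{w_1},\dots,\mathcal K_{w_n}$ is nonpositive at $w'$, so $w'\in\bigcup_j\mathcal K_{w_j}$. Fan's lemma \cite{Fan} states that compact sets with this covering property have a common point. Such a point is an equilibrium.

If $u$ and $u'$ are both equilibria, then
\[
[J(u;u)-J(u';u)]+[J(u';u')-J(u;u')]
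=a_0\kappa\int_0^\infty e^{-\alpha t}E\Big[2-\frac{\ell^{u'}_t}{\ell^u_t}-\frac{\ell^u_t}{\ell^{u'}_t}\Big]dt\le0 .
\]
Both brackets on the left are nonnegative, so both vanish. Lemma~\ref{lem:verif} with $N=1$ gives $u=u'$. The statements on monopolistic competition follow from \eqref{eq:MC} and Proposition~\ref{prop:index}(i).
\end{proof}

The link with the finite game is the next estimate, proved in Appendix~\ref{app:deviation}.

\begin{proposition}\label{prop:deviation}
For any sequence of $N$-firm profiles, put
\[
\Delta_N(t)=\frac1N\sum_iE^{P^i}[N\pi_i(t)],\qquad \bar\ell^N_t=\frac1N\sum_i\ell^i_t .
\]
Then, for every $t>0$,
\[
\liminf_{N\to\infty}\Big(\Delta_N(t)+\kappa E\big[\bar\ell^N_t/\ell^{u^*}_t\big]\Big)\ge2\kappa .
\]
\end{proposition}

\begin{theorem}[Propagation of chaos]\label{thm:chaos}
Let $a>1$ and $\rho\in[0,1)$. Let $\mathbf u^N$ be any $\varepsilon_N$-equilibria with $\varepsilon_N\to0$, and let $P_N$ be their laws. Then
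\begin{equation}\label{eq:conv}
\lim_{N\to\infty}\frac1N\sum_{i=1}^NE^{P_N}\int_0^\infty e^{-\alpha t}\big|u^{N,i}_t-u^{*i}_t\big|\,dt=0 .
\end{equation}
Let $P^*_N$ be the law when all firms use $u^*$. For fixed $m$ and $T$, the total variation distance between the laws of $(B,r^{i_1},\dots,r^{i_m})$ on $[0,T]$ under $P_N$ and $P_N^*$, averaged over distinct $i_1,\dots,i_m$, tends to zero.
\end{theorem}

\begin{proof}
A firm that switches to $u^*$ pays $C(u^*)$. Averaging the equilibrium inequalities over $i$ gives
\[
a_0\int_0^\infty e^{-\alpha t}E^{P_N}[\Pi(t)]\,dt-\frac1N\sum_iC_i(\mathbf u^N)\ge a_0\int_0^\infty e^{-\alpha t}\Delta_N(t)\,dt-C(u^*)-\varepsilon_N .
\]
It follows that
\[
\frac1N\sum_i\big(J^*-\widehat J_i(\mathbf u^N)\big)\le\varepsilon_N+a_0\int_0^\infty e^{-\alpha t}\Big(\kappa+E^{P_N}[\Pi(t)]-\Delta_N(t)-\kappa E\big[\bar\ell^N_t/\ell^{u^*}_t\big]\Big)dt .
\]
The expression in parentheses is at most $2$. Its upper limit is nonpositive by Theorem~\ref{thm:market} and Proposition~\ref{prop:deviation}. Fatou's lemma and Lemma~\ref{lem:verif} now give
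\[
\frac1N\sum_iE^{P_N}\int_0^\infty e^{-\alpha t}(1\wedge\zeta^i_t)\,\omega(u^{N,i}_t,u^{*i}_t)\,dt\longrightarrow0 .
\]
By \eqref{eq:zeta}, $P_N(\zeta^i_t<\eta)\le2\eta e^{Ct}$ for every $\eta>0$. The controls are bounded, and $\omega$ is continuous and positive off the diagonal. This proves \eqref{eq:conv}.

The relative entropy of $P_N$ with respect to $P^*_N$ on $\mathcal F_T$ is
\[
\frac1{2\vs^2}\sum_iE^{P_N}\int_0^T\big|R(u^{N,i}_t,r^i_t)-R(u^{*i}_t,r^i_t)\big|^2dt=o(N).
\]
Given $B$, the measure $P_N^*$ is a product, so this entropy is at least the sum of the entropies of any disjoint groups of firms. Hence the average entropy of a group of $m$ firms is $o(N)/\lfloor N/m\rfloor$. Pinsker's inequality completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[$\rho=0$]
Here $a_c=2$ and $S_t(x)\sim x\sqrt{2/(\pi\sigma^2t)}$. For $a\ge2$, the reward in \eqref{eq:limit} is proportional to the ratio of the firm's density at $r=1$ to that of the population. For $a>2$, the constant $\kappa$ is the expected profit share of the Bertrand market whose unit costs form a homogeneous Poisson process on $(0,\infty)$.
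\end{example}

\begin{example}[$a>2$ fixed]
There is a unique $\rho_c\in(0,1)$ with $a_c(\rho_c)=a$. For $\rho>\rho_c$ the industry converges to monopolistic competition, while for $\rho<\rho_c$ it stays concentrated. The transition occurs at fixed individual volatility $\sigma$. Neither the penalty $C_L$ nor the bound $u_{\max}$ affects $\rho_c$ or $\kappa$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

With bounded investment and fixed total spending, the regulated recycling model has a decentralized large-industry limit at every elasticity $a>1$. A quenched persistence exponent decides whether that limit is monopolistic competition or a contest for the upper barrier.

The proofs give no rate of convergence, and we have no closed form for $\theta$ when $\rho>0$. We have also not proved the converse statement that $(u^{*1},\dots,u^{*N})$ is an approximate equilibrium of the finite game. Unbounded investment and elastic total spending are natural next cases.

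\appendix

\section{Proof of Proposition \ref{prop:index}}\label{app:index}

For fixed $b$, let $P_b$ and $E_b$ refer to the process $X=b+z$. Put
\[
\mathcal A_T(x)=\{x+X\ge0\text{ on }[0,T]\},\qquad Q^x_T=P_b(\,\cdot\mid\mathcal A_T(x)).
\]
The function $S_T$ is positive and, by Pr\'ekopa's theorem \cite{Prekopa}, log-concave on $(0,\infty)$. Also $S_T(0+)=0$ for almost every $b$, since its mean is zero. Thus $S_T$ is a continuous distribution function.

\begin{lemma}[Comparison lemma]\label{lem:comp}
Let $0<x<x'$ and $0<T<T'$.
\begin{enumerate}[(i)]
\item $P_b\preceq Q^{x'}_T\preceq Q^x_T\preceq Q^x_{T'}$.
\item The law of $x+X$ under $Q^x_T$ is dominated by the law of $x'+X$ under $Q^{x'}_T$.
\end{enumerate}
Consequently $S_{T'}/S_T$ is nondecreasing and has a positive limit at $0$.
\end{lemma}

\begin{proof}
Part (i) is \cite[Lemma 2.3]{MM}. For (ii), first impose the constraint on a finite grid. The density of the grid values $y_1,\dots,y_n$ of $x+X$ is proportional to a product of Gaussian kernels in $y_j-y_{j-1}$, where $y_0=x$, and of indicators of single coordinates. This product is multivariate totally positive of order two in $(y_0,\dots,y_n)$. The conditional law is therefore stochastically increasing in $y_0$ \cite{KR}. Refining the grid gives (ii).

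Finally, $S_{T'}(x)/S_T(x)=Q^x_T(\mathcal A_{T'}(x))$ is nondecreasing by (ii). By (i) it is at least $P_b(X\ge0\text{ on }[T,T'])>0$.
\end{proof}

The scaling map $(\Theta b)_s=b_{4s}/2$ is invertible, measure preserving and ergodic. It satisfies $S_T(x;\Theta b)=S_{4T}(2x;b)$. Define
\[
A(b)=\lim_{x\downarrow0}\log\frac{S_1(x;b)}{S_4(x;b)}\in[0,\infty).
\]

\begin{lemma}\label{lem:psi}
We have $EA=2\theta\log2$. Almost surely there is a continuous nondecreasing function $\psi=\psi(\cdot\,;b)$ such that
\begin{equation}\label{eq:psi}
\psi\sim S_1,\qquad\psi(2x;b)=e^{A(b)}\psi(x;\Theta b),\qquad\frac{S_T(x')}{S_T(x)}\le\frac{\psi(x')}{\psi(x)}\quad(x<x',\ T>0).
\end{equation}
Moreover,
\begin{equation}\label{eq:test}
\int_0^1x^{1-a}d\psi<\infty\iff a<a_c,\qquad\int_1^\infty x^{1-a}d\psi<\infty\iff a>a_c .
\end{equation}
\end{lemma}

\begin{proof}
Let $m_n=-E\log S_{4^n}(1)$ for $n\in\mathbb Z$. These numbers are finite by \eqref{eq:theta} and monotonicity in $n$. By scaling and Lemma~\ref{lem:comp},
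\[
m_{n+1}-m_n=E\log\frac{S_1(2^{-n})}{S_4(2^{-n})}\ \uparrow\ EA .
\]
Hence $EA=\lim m_n/n=2\theta\log2$.

Let $b'=b_{4^n+\cdot}-b_{4^n}$. For $n,j\ge1$, the Markov property and Lemma~\ref{lem:comp}(i) give
\[
S_{4^{n+j}}(1;b)\ge S_{4^n}(1;b)\,P_b(X_{4^n}\ge2^n)\,S_{4^{n+j}}(2^n;b').
\]
Thus $m_{n+j}\le m_n+m_j+C$ with $C=-E\log P_b(X_1\ge1)<\infty$. Fekete's lemma yields $m_n\ge nEA-C$, and therefore
\begin{equation}\label{eq:sum}
\sum_{n\ge0}\big(EA-(m_{n+1}-m_n)\big)<\infty .
\end{equation}

Put $\psi_n=\exp\big(\sum_{j<n}A\circ\Theta^j\big)S_{4^n}$, where the sum starts at $j=0$. By Lemma~\ref{lem:comp}, the function $\log(\psi_{n+1}/\psi_n)$ is nonnegative and nondecreasing, and it vanishes at $0+$. Its mean at $x=2^j$ is $EA-(m_{n-j+1}-m_{n-j})$. By \eqref{eq:sum}, the series of these functions converges a.s., uniformly on bounded intervals. The limit $\psi=\lim\psi_n$ has the properties \eqref{eq:psi}, and $\log\psi(1)$ is integrable.

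Let $\xi=\log(\psi(2)/\psi(1))$. By \eqref{eq:psi}, $E\xi=EA$ and $\log(\psi(2^{n+1})/\psi(2^n))=\xi\circ\Theta^n$ for all $n\in\mathbb Z$. The two integrals in \eqref{eq:test} converge exactly when the corresponding halves of
\[
\sum_{n\in\mathbb Z}2^{n(1-a)}\psi(2^n)
\]
converge. For $a\ne a_c$, the ergodic theorem decides both. For $a=a_c$ we use Atkinson's theorem \cite{Atkinson}: the partial sums of an integrable stationary ergodic sequence with mean zero return infinitely often to every neighborhood of zero. Applied to $\xi-E\xi$ under $\Theta$ and $\Theta^{-1}$, it shows that the terms do not tend to zero at either end. Both halves then diverge.
\end{proof}

We turn to controlled firms. Fix $0<h\le t$ and take $b=b^t$. For a given firm put
\[
X_s=b_s+\widetilde Z_t-\widetilde Z_{t-s},\qquad q_s=1-r_{t-s}.
\]
Given $\mathcal G=\sigma(B)\vee\mathcal F_{t-h}$, the paths $X|_{[0,h]}$ of different firms are independent, each with law $P_b$. The state equation reads
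\[
q_s=q_0+X_s+\int_{t-s}^tR(u_v,r_v)\,dv+(L_t-L_{t-s})-(U_t-U_{t-s}).
\]
With $Y^\pm_s=x+X_s\pm Ks$, define
\begin{align*}
G^-(x,y)&=\{Y^-\ge0\text{ on }[0,h],\ Y^-_h\ge y\},\\
G^+(x,y)&=\{Y^+\ge0\text{ on }[0,h],\ Y^+_h\ge y\}\cup\{\exists s\le h:\ Y^+\ge0\text{ on }[0,s],\ Y^+_s\ge1\}.
\end{align*}
If $q_0>x$, then $q>Y^-$ up to and including the first zero of $q$. If $q_0\le x$, then $q\le Y^+$ up to and including the first visit of $q$ to $1$. Hence
\[
G^-(x,q_h)\subset\{q_0\le x\}\subset G^+(x,q_h).
\]
Both events increase with $x$. Define $\overline x(y)$ and $\underline x(y)$ by $\{\overline x(y)\le x\}=G^-(x,y)$ and $\{\underline x(y)\le x\}=G^+(x,y)$. For every profile,
\begin{equation}\label{eq:sandwich}
\underline x(0)\le\underline x(1-r_{t-h})\le1-r_t\le\overline x(1-r_{t-h}).
\end{equation}

By Lemma~\ref{lem:comp}, the law of $X_h$ under $Q^x_h$ increases as $x\downarrow0$ and stays below the law of $1+X_h$ under $Q^1_h$. It therefore has a weak limit $\lambda_h$. This limit is log-concave and dominates a Gaussian law, so it has no atoms and its support is unbounded above. Put
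\[
n_h=\lim_{x\downarrow0}\frac{S_h(x)}{S_t(x)},\qquad H_h(y)=n_h\,\lambda_h([y,\infty)).
\]
The function $H_h$ is continuous, positive and nonincreasing. Uniformly in $y\in[0,1]$,
\begin{equation}\label{eq:kernel}
\frac{P_b(\mathcal A_h(x),\ x+X_h\ge y)}{S_t(x)}\longrightarrow H_h(y)\qquad(x\downarrow0).
\end{equation}

\begin{lemma}[Boundary Harnack estimate]\label{lem:harnack}
For almost every $b$ and every $\eta\in(0,\frac12]$ there is $h_0>0$ with the following property. If $h<h_0$, then for all sufficiently small $x$ and all $y\in[0,1]$,
\[
(1-\eta)H_h(y)-\eta\le\frac{P_b(G^-(x,y))}{S_t(x)}\le\frac{P_b(G^+(x,y))}{S_t(x)}\le(1+\eta)H_h(y)+\eta .
\]
\end{lemma}

\begin{proof}
Let $Y=x+X$. Adding the drift $\pm K$ on $[0,h]$ amounts to weighting $P_b$ by
\[
D^\pm=\exp\big(\pm Kz_h/\vs^2-K^2h/(2\vs^2)\big).
\]
Take $d\in(0,1)$ and $x<d/2$. On $\mathcal A_h(x)\cap\{Y_h<d\}$ we have $|z_h|\le d+|b_h|$. We can thus fix $d$ so that $|D^\pm-1|\le\eta$ on this event for all small $h$.

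In view of \eqref{eq:kernel}, two errors remain. One is $E_b[1+D^+;\ \mathcal A_h(x),\ Y_h\ge d]$. The other is the probability of the second event in $G^+$. Let $c>0$ be the $P_b$-probability that $X$ oscillates by less than $d$ on $[0,t]$. A path that is at height at least $d$ at a stopping time then stays nonnegative until time $t$ with probability at least $c$, with or without the added positive drift. So each error is at most
\[
c^{-1}S_t(x)\;Q^x_t\Big[\big(1+e^{K(Y_h-b_h)/\vs^2}\big)\one\{\textstyle\sup_{[0,h]}Y\ge d\}\Big].
\]
The functional in brackets is increasing in $Y$. By Lemma~\ref{lem:comp}(ii), its mean is at most its mean for $x=d/2$. The latter tends to zero with $h$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:index}]
Work conditionally on $B$, and consider the ratio
\[
P^{\mathbf u}(r^i_t\ge1-x\mid B)/S_t(x).
\]
Let $M_h=E^{\mathbf u}[H_h(1-r^i_{t-h})\mid B]$. By \eqref{eq:sandwich} and Lemma~\ref{lem:harnack}, for $h<h_0$ all limit points of the ratio as $x\downarrow0$ lie within $\eta(1+M_h)$ of $M_h$.

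One choice of $\eta$ and $h$ gives a finite upper bound $\overline\ell(B)$ for these limit points, independent of the profile. It follows that $M_h\le2\overline\ell+1$ for every admissible pair $\eta,h$. Letting $\eta\downarrow0$, we see that the ratio has a limit $\ell$, and that
\begin{equation}\label{eq:approx}
\big|\ell-E^{\mathbf u}[H_h(1-r^i_{t-h})\mid B]\big|\le2\eta(1+\overline\ell)\qquad(h<h_0).
\end{equation}
Using $G^-(x,1)$ with $h=t$ gives the lower bound
\[
\ell\ge\underline\ell(B):=\int_1^\infty e^{-K(y-b_t)/\vs^2-K^2t/(2\vs^2)}\lambda_t(dy)>0 .
\]
None of this depends on $a$. Since $S_t$ is equivalent at $0$ to a positive multiple of $\psi$, statements (i) and (ii) follow from \eqref{eq:test}.

For $a\ge a_c$, \eqref{eq:approx} approximates the index, uniformly over policies, by conditional means of functions that are bounded given $B$. For $a<a_c$ the truncations $g\wedge M$ do the same, because
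\begin{equation}\label{eq:dom}
g(r^i_t)\le\underline x(0)^{1-a},\qquad E_b[\underline x(0)^{1-a}]<\infty\quad\text{for }h<h_0 .
\end{equation}
Such conditional means converge in probability when the densities converge in $L^1$. This proves (iii).
\end{proof}

\section{Bertrand markets near the barrier}\label{app:static}

Formula \eqref{eq:bertrand} makes sense for any summable family of at least two positive weights. We set $s=\pi=1$ for a lone firm and $\Pi=0$ for an empty market. The function $\mathsf s$ is increasing, and $\mathsf s(y)/y$ is decreasing and at most $1$. The map $s\mapsto s/(a-(a-1)s)$ has derivative and elasticity at most $a$ on $(0,1]$. These observations give three facts.
\begin{enumerate}
\item[(M1)] The profit $\pi_i$ is unchanged when all weights are multiplied by a constant. It increases with $g_i$, and decreases when a rival enters or gains weight. Multiplying $g_i$ by $\lambda\ge1$ multiplies $\pi_i$ by at most $\lambda^a$.
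\item[(M2)] Removing firms with total share $\eta$ raises the total profit of the others by at most $a\eta$, and changes $\Pi$ by at most $a\eta$.
\item[(M3)] With at least two firms, $\pi_i\le s_i\le g_i/\Xi$, and $\Xi\vee M\ge\mathsf s(1)\sum_j(g_j\wedge M)$ for every $M>0$.
\end{enumerate}

Let $\Lambda$ be continuous and nondecreasing, with $\Lambda(0)=0$ and $\int_1^\infty x^{1-a}d\Lambda<\infty$. The \emph{Poisson market} $\Lambda$ has a firm of weight $x^{1-a}$ at each point $x$ of a Poisson process with intensity $d\Lambda$. Let $k(\Lambda)\in[0,1]$ be its expected profit share. Let $\varpi(x;\Lambda)$ be the expected profit of an additional firm at $x$. Mecke's formula gives
\[
k(\Lambda)=\int\varpi(x;\Lambda)\,d\Lambda(x).
\]
We write $\Lambda_d=\Lambda(\cdot\wedge d)$ for the restriction to $[0,d]$.

\begin{lemma}\label{lem:k}
\begin{enumerate}[(i)]
\item $k(\Lambda(c\,\cdot))=k(\Lambda)$ for all $c>0$.
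\item If $\Lambda/\lambda\le\Lambda'\le\lambda\Lambda$ as functions, then $|k(\Lambda')-k(\Lambda)|\le C\log\lambda$, with $C$ depending only on $a$.
\item If $\Lambda\sim\Lambda'$ and $\int_0^1x^{1-a}d\Lambda=\infty$, then $k(n\Lambda)-k(n\Lambda')\to0$ as $n\to\infty$ through the reals.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (M1). Thinning and (M2) give $|k(\Lambda/\lambda)-k(\Lambda)|\le a(1-1/\lambda)$. Under the quantile coupling, the market $\Lambda'$ has stronger firms than the market $\Lambda/\lambda$. Since $\varpi$ decreases in $x$,
\[
k(\Lambda')\le\int\varpi(x;\Lambda/\lambda)\,d\Lambda'\le\lambda\int\varpi(x;\Lambda/\lambda)\,d\Lambda=\lambda^2k(\Lambda/\lambda).
\]
Exchanging $\Lambda$ and $\Lambda'$ proves (ii) for $\lambda\le2$. For larger $\lambda$ it is trivial.

Suppose that $\int_0^1x^{1-a}d\Lambda=\infty$, and fix $d,M'>0$. Apply (M3) with $M$ large, together with Chernoff's bound. For any market that contains the Poisson market $n\Lambda_d$, this gives
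\begin{equation}\label{eq:fringe}
P(\Xi<M'n)=O(e^{-cn})\quad\text{for some }c>0 .
\end{equation}
In the market $n\Lambda$, the firms beyond $d$ have expected total weight $O(n)$. Their expected total share therefore vanishes, and (M2) gives $k(n\Lambda)-k(n\Lambda_d)\to0$. The same holds for $\Lambda'$. Apply (ii) to $n\Lambda_d$ and $n\Lambda'_d$, and let $d\downarrow0$.
\end{proof}

For $a>a_c$, Lemma~\ref{lem:psi} allows us to define
\begin{equation}\label{eq:kappa}
\kappa=\frac1{EA}\,E\int_{-A}^0k(e^v\psi)\,dv .
\end{equation}
The market $e^v\psi$ has infinitely many firms with summable weights, so $\kappa>1/a$ by \eqref{eq:HHI}. By Lemma~\ref{lem:k}(i), $\kappa$ does not depend on $\sigma$. For $a\le a_c$ we set $\kappa=1/a$.

The quantity $k(nS_T)$ depends on the common noise at a random scale, which moves with $n$. The next lemma shows that this dependence averages out.

\begin{lemma}[Renewal across scales]\label{lem:renewal}
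Let $a\ge a_c$ and $T>0$. For all measurable real functions $V$ and $\xi$ of $b$, with $\xi$ bounded,
\[
\lim_{v\to\infty}E\big[\xi\,k(e^{v+V}S_T)\big]=\kappa\,E\xi .
\]
\end{lemma}

\begin{proof}
Suppose first that $a>a_c$, and put $f(b,v)=k(e^v\psi(\cdot\,;b))$. By Lemma~\ref{lem:k}(iii), it suffices to prove the claim for $f(b,v+V)$. If $\rho=0$, then $\psi$ is linear and $f$ is constant, so assume $\rho>0$. The function $f$ is uniformly Lipschitz in $v$, and \eqref{eq:psi} gives
\begin{equation}\label{eq:equiv}
f(b,v-A(b))=f(\Theta b,v).
\end{equation}

Let $v_n\to\infty$. Take weak-$*$ limits in $L^\infty$ of $f(\cdot,v_n+v)$ for rational $v$, along a common subsequence. This gives a bounded function $\Gamma(b,v)$, Lipschitz in $v$. By approximation with simple functions, $f(\cdot,v_n+V)\to\Gamma(\cdot,V)$ weak-$*$ for every $V$. We must show that $\Gamma=\kappa$.

\emph{Step 1: perturbing the wall.} Let $\phi(s)=s\wedge1$ and $\eta>0$. For $T'\ge1$, the Cameron--Martin formula gives
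\[
\frac{S_{T'}(x;b+\eta\phi)}{S_{T'}(x;b)}=Q^x_{T'}\big[e^{\eta z_1/\vs^2-\eta^2/(2\vs^2)}\big].
\]
By Lemma~\ref{lem:comp}(i), this ratio increases with $T'$ and as $x\downarrow0$. Denote its limit at $x=0$ by $e^{d_{T'}(b)}$. By Lemma~\ref{lem:comp}(ii), this limit is at most $e^{\eta/\vs^2}$ times the value at $x=1$. Also $S_{T'}(1;b+\eta\phi)\le S_{T'}(1+\eta;b)$. Using \eqref{eq:psi}, we obtain
\begin{equation}\label{eq:d}
0<\log\frac{S_1(1;b+\eta\phi)}{S_1(1;b)}\le d_{T'}(b)\le\frac\eta{\vs^2}+\log\frac{\psi(1+\eta)}{\psi(1)} .
\end{equation}
Both bounds are independent of $T'$, and the upper one vanishes as $\eta\downarrow0$.

\emph{Step 2: moving the perturbation to small scales.} Put $\phi_j=\Theta^j\phi$ and $c_j=d_{4^j}\circ\Theta^{-j}$. By scaling, $S_1(\cdot\,;b+\eta\phi_j)\sim e^{c_j}S_1(\cdot\,;b)$. Translation by $\eta\phi_j$ preserves null sets, so Lemma~\ref{lem:k}(iii) gives
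\[
\Gamma(b+\eta\phi_j,v)=\Gamma(b,v+c_j(b))\quad\text{a.s.}
\]
The functions $\phi_j$ tend to zero uniformly and all have the same Cameron--Martin norm. The densities of the translated laws are thus bounded in $L^2$. Approximating $\Gamma(\cdot,v)$ in $L^2$ by bounded continuous functions, we see that the left side tends to $\Gamma(b,v)$ in $L^1$. Along a subsequence of $j$, almost surely,
\[
\Gamma(b,v+c_j(b))\longrightarrow\Gamma(b,v)\quad\text{for all }v .
\]

Let $\varepsilon>0$. By \eqref{eq:d}, we can choose $\eta$ and then $\varepsilon'>0$ so that $P(\varepsilon'\le c_j\le\varepsilon)\ge1-\varepsilon$ for all $j$. With probability at least $1-\varepsilon$, the subsequence of $(c_j)$ then has a limit point in $[\varepsilon',\varepsilon]$. Such a point is a period of $\Gamma(b,\cdot)$. So $\Gamma(b,\cdot)$ has arbitrarily small periods and is constant. By \eqref{eq:equiv}, this constant is $\Theta$-invariant, hence deterministic.

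\emph{Step 3: identifying the constant.} The function $I(v)=E\int_{v-A}^vf(b,v')\,dv'$ has derivative $Ef(b,v)-Ef(\Theta b,v)=0$. Since $I(v_n)\to\Gamma\,EA$, we get $\Gamma=I(0)/EA=\kappa$.

\emph{Step 4: the case $a=a_c$.} Put $k_M(\Lambda)=k(\Lambda\wedge M)$, which is defined without any growth condition on $\Lambda$. It inherits (i) and (ii) of Lemma~\ref{lem:k}. It satisfies (iii) as a consequence of (ii). Steps 1--3 therefore apply to $k_M$, with a limit $\kappa_M$ given by \eqref{eq:kappa} with $k_M$ in place of $k$.

By \eqref{eq:test}, a Poisson process with intensity $e^vd\psi$ has infinite total weight. By (M3), the largest share in its truncations tends to zero as $M\to\infty$. Hence $\kappa_M\to1/a$.

Adding weaker firms to a nonempty market lowers the largest share. So \eqref{eq:HHI} gives, whenever $\Lambda$ is a finite measure of mass at least $M$,
\[
|k(\Lambda)-1/a|\le2e^{-M}+C\big(k_M(\Lambda)-1/a+e^{-M}\big)^{1/2}.
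\]
Take $\Lambda=e^{v+V}S_T$ and use Jensen's inequality. Letting $v\to\infty$ and then $M\to\infty$ shows that $k(e^{v+V}S_T)\to1/a$ in $L^1$.
\end{proof}

The last lemma passes from Poisson markets to dependent firms.

\begin{lemma}\label{lem:finite}
Let $F$ be a continuous distribution function with $F(0)=0$ and $\int x^{1-a}dF=\infty$, and fix $d,C>0$. Let $(\underline x_j,\overline x_j)$, $j\le N$, be independent pairs of nonnegative random variables such that
\[
H_j^-F(x)\le P(\overline x_j\le x)\le P(\underline x_j\le x)\le H_j^+F(x)\qquad(x\le d).
\]
Assume that $0\le H_j^\pm\le C$ and $\ell^\pm:=\frac1N\sum_jH_j^\pm\ge1/C$. Then, for any random rates $r^j\in(0,1)$ with $\underline x_j\le1-r^j\le\overline x_j$,
\[
\frac{H_i^-}{\ell^+}\,k(N\ell^+F)-o(1)\le E[N\pi_i]\le\frac{H_i^+}{\ell^-}\,k(N\ell^-F)+o(1).
\]
The error terms depend only on $N$, $F$, $d$, $C$ and the model parameters.
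\end{lemma}

\begin{proof}
Fix $\lambda>1$, and decrease $d$ so that $CF(d)\le1$ and $(1-d)^{a_2}\ge1/\lambda$. Then
\[
\lambda^{-1}\overline x_j^{\,1-a}\one\{\overline x_j\le d\}\le g(r^j)\le(\underline x_j\wedge d)^{1-a}.
\]
By (M1), we may replace the weights by these independent bounds, using one side for firm $i$ and the other for its rivals.

For the upper bound, weaken rival $j$ further. Let it be present with probability $H_j^-F(d)$, at a position with law $F_d/F(d)$. Except with exponentially small probability, the number present exceeds a Poisson variable with mean $N\ell^-F(d)/\lambda$. The rivals then contain the Poisson market $\Lambda=N\ell^-F_d/\lambda$. Therefore
\[
E[N\pi_i]\le\lambda^aH_i^+N\int\varpi(x;\Lambda)\,dF_d+\lambda^aN\varpi(d;\Lambda)+o(1).
\]
The first term equals $\lambda^{a+1}H_i^+k(\Lambda)/\ell^-$. The second vanishes by (M3) and \eqref{eq:fringe}.

For the lower bound, the same coupling shows that, except with exponentially small probability, the rivals are weaker than the Poisson market $\Lambda'=\lambda N\ell^+F_d$ together with $N$ extra firms at $d$. The extra firms have vanishing expected total share by \eqref{eq:fringe}. Mecke's formula and (M2) then give
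\[
E[N\pi_i]\ge\lambda^{-a-1}H_i^-k(\Lambda')/\ell^+-o(1).
\]
Use Lemma~\ref{lem:k}(ii) and (iii) to replace $F_d$ by $F$, and let $\lambda\downarrow1$.
\end{proof}

\section{Proofs of Theorem \ref{thm:market} and Proposition \ref{prop:deviation}}\label{app:deviation}

Fix $t>0$, and let $P$ be the law of the $N$-firm profile. In this appendix $u^*$ may be any policy, and we write $\ell^*=\ell^{u^*}_t$. The statements about $\mathcal H$ follow from \eqref{eq:HHI}, so it suffices to prove that $E^P\Pi(t)\to\kappa$ and to prove Proposition~\ref{prop:deviation}.

We begin with two observations. For $i\ne j$, the product $\zeta^i\zeta^j$ is the density of the law in which both firms switch to $u^*$. These firms are then conditionally independent given $B$. Expanding the square and using \eqref{eq:zeta}, we get for bounded $\varphi$ and $s\le t$
\begin{equation}\label{eq:lln}
E^P\Big|\frac1N\sum_i\zeta^i_s\varphi(B,r^i_s)-E^{u^*}[\varphi(B,r_s)\mid B]\Big|^2\le\frac{C_t\|\varphi\|_\infty^2}N .
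\end{equation}
Next, let $r^{j,0}$ be the zero-investment process driven by $B+\widetilde Z^j$. The difference $r^{j,0}-r^j$ is nonincreasing whenever it is positive, so $r^j\ge r^{j,0}$. The processes $r^{j,0}$ are independent and identically distributed given $B$.

\begin{proof}[The case $a<a_c$]
Condition on $B$. By \eqref{eq:dom}, the weights are dominated by i.i.d. integrable variables, so $\max_jg_j=o(N)$. By (M3) and $r^j\ge r^{j,0}$, the ratio $\Xi/N$ is bounded away from zero in probability. Thus $\max_js_j\to0$ in probability, and $E^P\Pi(t)\to1/a=\kappa$.

Put $\widehat\ell=\frac1N\sum_jg_j$. By \eqref{eq:bertrand}, $N\pi_i=(1+o(1))\kappa g_i/\widehat\ell$, where the error is uniform in $i$ and tends to zero in probability. Let $\ell^*_M=E^{u^*}[g(r_t)\wedge M\mid B]$. Using \eqref{eq:lln} with $\varphi=g\wedge M$, we obtain
\[
\frac1N\sum_i\zeta^i_tN\pi_i+\kappa\frac{\widehat\ell}{\ell^*}\ \ge\ (1+o(1))\,\kappa\frac{\ell^*_M}{\widehat\ell}+\kappa\frac{\widehat\ell}{\ell^*}\ \ge\ (2+o(1))\,\kappa\sqrt{\ell^*_M/\ell^*}.
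\]
The left side is nonnegative and has mean $\Delta_N(t)+\kappa E[\bar\ell^N_t/\ell^*]$. Apply Fatou's lemma and let $M\to\infty$.
\end{proof}

\begin{proof}[The case $a\ge a_c$]
For $0<h<t$ put
\[
H_j=H_h(1-r^j_{t-h}),\qquad\widehat\ell=\frac1N\sum_jH_j,\qquad k_N=k(N\widehat\ell S_t).
\]

\emph{Step 1: averaging.} We claim that, for every bounded function $\xi$ of $B$ and every bounded continuous $\chi$,
\begin{equation}\label{eq:avg}
E^P\big[\xi\,\chi(\widehat\ell)\,(k_N-\kappa)\big]\longrightarrow0 .
\end{equation}
We have $\widehat\ell\ge H_h(1)>0$ and $S_t\sim S_h/n_h$. By Lemma~\ref{lem:k}(iii), we may therefore replace $k_N$ by $k(N\widehat\ell S_h/n_h)$.

Condition on $\mathcal F_{t-h}$ and on the increments of $B$ after $t$. The path $b|_{[0,h]}$ is still Brownian. Moreover $\widehat\ell=\int H_h\,d\mu$, where the empirical measure $\mu$ of the points $1-r^j_{t-h}$ is now fixed.

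For each probability measure $\mu$ on $[0,1]$, Lemma~\ref{lem:renewal} shows that the conditional expectation tends to zero. It also does so along any weakly convergent sequence $\mu_N$, by Lemma~\ref{lem:k}(ii) and the continuity and positivity of $H_h$. By compactness, the convergence is uniform in $\mu$. The supremum over $\mu$ depends only on the increments of $B$ outside $[t-h,t]$, whose law does not depend on the profile. Bounded convergence proves \eqref{eq:avg}.

\emph{Step 2: conditional profits.} Fix $\varepsilon>0$. Choose $C_0$ so that $1/C_0\le\underline\ell\le\overline\ell\le C_0$ with probability greater than $1-\varepsilon$. Let $\eta$ be small in terms of $C_0$. Below, the constants in $O(\eta)$ depend only on $C_0$ and $a$.

Choose $h$ and an event $D\in\sigma(B)$ with $P(D)>1-2\varepsilon$ such that, on $D$, the preceding bounds hold, $h<h_0$, and $H_h$ is bounded by a constant. Put $D_N=D\cap\{\widehat\ell\ge1/(2C_0)\}$. Since $H_j\ge H_h(1-r^{j,0}_{t-h})$, the law of large numbers and \eqref{eq:approx} give $P(D\setminus D_N)\to0$.

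Apply Lemma~\ref{lem:finite} conditionally on $\mathcal G$, with $F=S_t$ and $H_j^\pm=((1\pm\eta)H_j\pm\eta)^+$. Its hypotheses follow from \eqref{eq:test}, \eqref{eq:sandwich} and Lemma~\ref{lem:harnack}. On $D_N$ we have $\ell^\pm=(1+O(\eta))\widehat\ell$. Hence, for the law $P'$ of any profile,
\begin{equation}\label{eq:cond}
E^{P'}[N\pi_i(t)\mid\mathcal G]=\frac{H_ik_N+O(\eta)(1+H_i)}{\widehat\ell}+o(1)\qquad\text{on }D_N .
\end{equation}
The bound on the last term depends only on $N$ and $B$. By Egorov's theorem we may shrink $D$, keeping $P(D)>1-2\varepsilon$, so that it tends to zero uniformly.

\emph{Step 3: conclusion.} Take $P'=P$ in \eqref{eq:cond} and average over $i$. This gives $E^P[\Pi(t)\mid\mathcal G]=k_N+O(\eta)+o(1)$ on $D_N$. By \eqref{eq:avg},
\[
\limsup_{N\to\infty}|E^P\Pi(t)-\kappa|\le2\varepsilon+O(\eta).
\]

Now take $P'=P^i$, which has density $\zeta^i_{t-h}$ on $\mathcal G$. By \eqref{eq:lln} and \eqref{eq:approx}, the average $\frac1N\sum_i\zeta^i_{t-h}H_i$ equals $\ell^*+O(\eta)$ on $D$, up to an error that vanishes in $L^2$. Since profits are nonnegative,
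\[
\Delta_N(t)\ge E^P\big[\one_{D_N}k_N\ell^*/\widehat\ell\,\big]-O(\eta)-o(1)=\kappa E^P\big[\one_{D_N}\ell^*/\widehat\ell\,\big]-O(\eta)-o(1).
\]
The last step uses \eqref{eq:avg} with $\xi=\one_D\ell^*$ and $\chi(l)=1/(l\vee(2C_0)^{-1})$. Also, \eqref{eq:approx} gives
\[
E[\bar\ell^N_t/\ell^*]\ge E^P[\one_{D_N}\widehat\ell/\ell^*]-O(\eta).
\]
Since $y+1/y\ge2$ for $y>0$, the lower limit in Proposition~\ref{prop:deviation} is at least $2\kappa(1-2\varepsilon)-O(\eta)$. Letting $\eta\downarrow0$ and then $\varepsilon\downarrow0$ proves both results.
\end{proof}

\section{Proof of Lemma \ref{lem:nash}}\label{app:nash}

We use a truncated form of the backward equations of \cite{HLP}. For fixed $N$, the payoffs after a large time $T$ are uniformly small. It therefore suffices to treat the game on $[0,T]$.

Let $[\beta]_n=(-n)\vee\beta\wedge n$. The maximizer of $[\beta]_nR(u,r)-e^{-\alpha t}u$ over $u\in[0,u_{\max}]$ is unique and continuous in $(t,r,[\beta]_n)$. So there is a $1/n$-maximizer $\widehat u(t,r,\beta)$ such that $\widehat u^{1/\gamma}$ is Lipschitz. Put $\xi^i=\int_0^Te^{-\alpha t}(a_0N\pi_i\,dt-C_L\,dL^i_t)$, which has all moments. Under $\mathbb P$, consider the system
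\begin{gather*}
Y^i_t=\xi^i+\int_t^Tf^i_s\,ds-\sum_j\int_t^T\beta^{ij}_s\,dZ^j_s-\int_t^T\beta^{i0}_s\,dB_s,\\
f^i_s=\sum_j[\beta^{ij}_s]_nR(u^j_s,r^j_s)-e^{-\alpha s}u^i_s,\qquad u^j_s=\widehat u(s,r^j_s,\beta^{jj}_s),
\end{gather*}
where $1\le i,j\le N$ and the integral against $B$ is omitted if $\rho=0$.

The driver is Lipschitz, and its linear growth constant does not depend on $n$. Hence there is a solution, and $\mathbb E(\int_0^T|\beta_s|^2ds)^2$ is bounded uniformly in $n$ \cite{BDHPS}. By the Cauchy--Schwarz inequality, $E^{\mathbf w}\int_0^T|\beta_s|^2ds$ is bounded uniformly in $n$ and in the profile $\mathbf w$.

The payoff of firm $i$ on $[0,T]$ under $\mathbf w$ equals
\[
Y^i_0+E^{\mathbf w}\int_0^T\Big(\sum_j\beta^{ij}_sR(w^j_s,r^j_s)-e^{-\alpha s}w^i_s-f^i_s\Big)ds .
\]
Since $|\beta-[\beta]_n|\le\beta^2/n$, this is $Y^i_0+O(1/n)$ for $\mathbf w=\mathbf u$. It is at most $Y^i_0+O(1/n)$ for every unilateral deviation of firm $i$. Taking $n$ large proves the lemma. \qed

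\begin{thebibliography}{99}
\bibitem{AJW} S.~Adlakha, R.~Johari, G.~Y.~Weintraub. Equilibria of dynamic games with many players: existence, approximation, and market structure. \emph{J. Econom. Theory} 156, 2015.
\bibitem{AB} A.~Atkeson, A.~Burstein. Pricing-to-market, trade costs, and international relative prices. \emph{Amer. Econ. Rev.} 98, 2008.
\bibitem{Atkinson} G.~Atkinson. Recurrence of co-cycles and random walks. \emph{J. London Math. Soc.} 13, 1976.
\bibitem{BJW} C.~L.~Benkard, P.~Jeziorski, G.~Y.~Weintraub. Oblivious equilibrium for concentrated industries. \emph{RAND J. Econ.} 46, 2015.
\bibitem{BWY} L.~Bo, J.~Wang, X.~Yu. Mean field game of controls with state reflections: existence and limit theory. arXiv:2503.03253.
\bibitem{BDHPS} P.~Briand, B.~Delyon, Y.~Hu, E.~Pardoux, L.~Stoica. $L^p$ solutions of backward stochastic differential equations. \emph{Stochastic Process. Appl.} 108, 2003.
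\bibitem{BN} K.~Burdzy, D.~Nualart. Brownian motion reflected on Brownian motion. \emph{Probab. Theory Related Fields} 122, 2002.
\bibitem{Card} P.~Cardaliaguet. The convergence problem in mean field games with local coupling. \emph{Appl. Math. Optim.} 76, 2017.
\bibitem{CDLL} P.~Cardaliaguet, F.~Delarue, J.-M.~Lasry, P.-L.~Lions. \emph{The Master Equation and the Convergence Problem in Mean Field Games}. Princeton University Press, 2019.
\bibitem{CL} R.~Carmona, D.~Lacker. A probabilistic weak formulation of mean field games and applications. \emph{Ann. Appl. Probab.} 25, 2015.
\bibitem{DS} A.~K.~Dixit, J.~E.~Stiglitz. Monopolistic competition and optimum product diversity. \emph{Amer. Econ. Rev.} 67, 1977.
\bibitem{EKS} J.~Eaton, S.~Kortum, S.~Sotelo. International trade: linking micro and macro. NBER working paper, 2012.
\bibitem{Fan} K.~Fan. A generalization of Tychonoff's fixed point theorem. \emph{Math. Ann.} 142, 1961.
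\bibitem{Gabaix} X.~Gabaix. The granular origins of aggregate fluctuations. \emph{Econometrica} 79, 2011.
\bibitem{HLP} S.~Hamad\`ene, J.-P.~Lepeltier, S.~Peng. BSDEs with continuous coefficients and stochastic differential games. \emph{Pitman Res. Notes Math.} 364, 1997.
\bibitem{HL} W.~Hong, S.~Liang. Convergence of the derivative martingale for the branching random walk in time-inhomogeneous random environment. \emph{Adv. Appl. Probab.}
\bibitem{KR} S.~Karlin, Y.~Rinott. Classes of orderings of measures and related correlation inequalities I. \emph{J. Multivariate Anal.} 10, 1980.
\bibitem{Kesten} H.~Kesten. Renewal theory for functionals of a Markov chain with general state space. \emph{Ann. Probab.} 2, 1974.
\bibitem{Lacker} D.~Lacker. On the convergence of closed-loop Nash equilibria to the mean field game limit. \emph{Ann. Appl. Probab.} 30, 2020.
\bibitem{LLF} D.~Lacker, L.~Le~Flem. Closed-loop convergence for mean field games with common noise. \emph{Ann. Appl. Probab.} 33, 2023.
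\bibitem{LL} J.-M.~Lasry, P.-L.~Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.
\bibitem{Ledger} S.~Ledger. Sharp regularity near an absorbing boundary for solutions to second order SPDEs in a half-line with constant coefficients. arXiv:1303.6894.
\bibitem{MM} B.~Mallein, P.~Mi{\l}o\'s. Brownian motion and random walk above quenched random wall. arXiv:1507.08578.
\bibitem{NS} V.~Nocke, N.~Schutz. Multiproduct-firm oligopoly: an aggregative games approach. \emph{Econometrica} 86, 2018.
\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{Ricciardi} M.~Ricciardi. The convergence problem in mean field games with Neumann boundary conditions. arXiv:2203.07882.
\bibitem{SCD} R.~Schlosser, R.~Y.~Chenavaz, S.~Dimitrov. Circular economy: joint dynamic pricing and recycling investments. \emph{Int. J. Prod. Econ.} 236, 2021.
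\bibitem{Schmidt} K.~Schmidt. \emph{Cocycles on Ergodic Transformation Groups}. Macmillan, 1977.
\bibitem{Siegmund} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4, 1976.
\bibitem{WBV08} G.~Y.~Weintraub, C.~L.~Benkard, B.~Van~Roy. Markov perfect industry dynamics with many firms. \emph{Econometrica} 76, 2008.
\bibitem{WBV11} G.~Y.~Weintraub, C.~L.~Benkard, B.~Van~Roy. Industry dynamics: foundations for models with an infinite number of firms. \emph{J. Econom. Theory} 146, 2011.
\bibitem{XG} B.~Xie, Y.~Gao. Joint pricing and innovation control in regulated recycling-rate diffusion. arXiv:2604.01402.
\end{thebibliography}

\end{document}
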